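# The Price of Transparency in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum-product network can be decompiled without latent variables when its sum nodes represent observed variables in a consistent order. We ask how much size this transparency costs when the underlying Bayesian network has no special parameters. For every graph and almost all parameters, it costs at most a factor of six over the smallest selective network. Latent sum nodes, however, can do better. We give Bayesian networks of in-degree two that compile to size $O(3^m)$ for every choice of parameters, while almost every choice requires transparent size $4^m$. In a second family the gap is nearly quadratic on an open set of parameters. Finally, we prove that for structured networks and almost all parameters the gap is at most polynomial.

## 1 Introduction

Sum-product networks (SPNs) [14] answer marginal queries in time linear in their size, so a standard way to perform inference in a Bayesian network (BN) is to compile it into an SPN by variable elimination [5]. The reverse operation, decompilation, is meant to reveal how the variables of an SPN interact. The first decompilers read sum nodes as latent variables [22, 3]. Papantonis and Belle [9] showed that the resulting BNs make interventions trivial, and gave a decompiler that needs no latent variables. They identified two properties of an SPN on which it relies, and suggested enforcing them on other SPNs as well. We call SPNs with these properties *transparent*.

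This suggestion raises a question:

*If a distribution comes from an ordinary BN, how much larger than its smallest SPN is its smallest transparent SPN?*

Specially chosen tables can have very small SPNs, for example when they contain zeros, ties or noisy-OR structure. We are interested in tables with no such coincidences. For these, one might expect variable elimination to be optimal, in which case transparency would be free.

In this work, we show that this expectation is correct among selective SPNs, up to a factor of six, for every graph (Theorem 1). We then show that it is false in general. There are graphs on which, for almost every parameterization, SPNs with latent sum nodes are polynomially smaller than all transparent ones (Theorem 2). We also bound the gap for structured SPNs (Theorem 3), and identify an obstacle to bounding it for all SPNs (Theorem 4). To our knowledge, this is the first separation between selective and general SPNs that holds for almost all parameters of a BN.

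Throughout, there are $n$ binary variables. Uppercase letters denote variables, lowercase letters denote their states, and joint assignments are in **bold**. The proofs are in the supplementary material that follows the references.

## 2 Background

### 2.1 SPNs

An SPN is a rooted directed acyclic graph (DAG) whose leaves are indicators $\mathbb 1_{X=x}$, and whose other nodes are products or sums with positive weights. The *scope* of a node is the set of variables below it. We require the children of a sum to have equal scopes (*completeness*), and the children of a product to have disjoint scopes (*decomposability*). The *size* of an SPN is its number of edges.

Our constructions use arbitrary non-negative weights. Zero weights and identically zero nodes can be deleted. An SPN computing a distribution can then be reweighted, on the same graph, so that the weights of each sum add up to one [13].

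An SPN is *selective* if, under every complete assignment, each sum node has at most one non-zero child [12]. A sum node *represents* $V$ if it has one child for each state $v$, which is either $\mathbb 1_{V=v}$ or a product with that indicator as a child [10]. An SPN is *transparent* if it has the two properties of [9]:

- **Property 1.** Each sum node represents some variable.
- **Property 2.** For each $V$, the variables represented along a path from the root to a sum node representing $V$ are the same for all such paths.

Transparent SPNs are selective. Lastly, an SPN is *structured* if there is a binary tree with the variables as leaves, such that every product node has two children whose scopes are the leaf sets of two siblings in the tree.

### 2.2 BNs and Treewidth

A *parameterization* $\theta$ of a DAG $G$ lists the table entries $\Pr(V=1\mid\mathbf{pa})\in(0,1)$, and defines a distribution $P_\theta$. "Almost every" refers to Lebesgue measure. Our exceptional sets always lie in the zero set of a non-zero polynomial.

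The *family* of $V$ consists of $V$ and its parents. The *moral graph* joins any two variables that share a family, and $w$ denotes its treewidth. We use the following result of Vatshelle [19]. If a graph has treewidth $w$ and at least one edge, then every binary tree with its vertices as leaves has an edge whose two sides are joined, in the graph, by a matching of size at least $(w+1)/3$.

## 3 Related work

Dropping selectivity can make a circuit exponentially smaller [2, 4]. These separations concern specially chosen functions, and do not address what survives a perturbation of the tables.

Lower bounds exponential in treewidth are known for compiling monotone formulas [1] and for tropical circuits for independent sets [8]. They lose a factor in the exponent that depends on the degree. Theorem 1 uses the rectangle method of [2], but extracts an entire tree decomposition from the circuit, and so loses nothing in the exponent.

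Hidden variables have been used to speed up inference with special tables, such as noisy-MAX, allowing negative entries [6, 15]. Writing a distribution on three bits as a mixture of two products is the classical star decomposition, studied for BNs in [11]. Mixtures of three products are characterized in [16] by the signs of $2\times2$ determinants. Proposition 4.4(b) is the star decomposition, and Proposition 4.4(a) adapts the determinant idea to four variables.

Algorithm 1 uses Yates' method for Kronecker products [21], and the treewidth bound in Theorem 2 is a bramble argument [17]. Theorem 4 adapts an idea of Hrubeš [7], who showed that a polynomial with a small circuit has a small monotone circuit after being scaled down and added to a simple positive polynomial.

## 4 The Size of Transparent SPNs

### 4.1 Comparison with Selective SPNs

A transparent SPN repeatedly conditions on variables and splits the remaining ones into independent groups. The following definition records such a strategy, with $K_g$ the set of variables whose states are remembered at step $g$.

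**Definition 4.1** *A conditioning tree for $G$ is a rooted tree with a set $K_g$ of variables at each node $g$, such that:*

- *the set at the root is empty;*
- *the nodes whose sets contain a given variable form a non-empty connected subtree;*
- *each moral edge lies in $K_p\cup K_c$ for some tree edge $(p,c)$.*

*Its weight is the sum of $2^{|K_p\cup K_c|}$ over its edges.*

**Proposition 4.1** *A conditioning tree of weight $t$ gives a transparent SPN of size at most $6t$ for every $P_\theta$. The least possible weight lies between $2^{w+1}$ and $n2^{w+2}$.*

A selective SPN has more freedom. It can branch on a parity or a threshold, and it can use different variable orders in different branches. To profit from this, it would have to separate two interacting variables without fixing either of them. This forces an identity between probabilities that almost never holds.

**Proposition 4.2** *The following holds for almost every $\theta$. Let $(I,J)$ be a partition of the variables, and let $U\in I$ and $V\in J$ be adjacent in the moral graph. If assignments $\mathbf a,\mathbf a'$ to $I$ differ at $U$, and assignments $\mathbf b,\mathbf b'$ to $J$ differ at $V$, then*
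$$P_\theta(\mathbf a,\mathbf b)P_\theta(\mathbf a',\mathbf b')\ne P_\theta(\mathbf a,\mathbf b')P_\theta(\mathbf a',\mathbf b).$$

As a consequence, the part of a selective SPN that is active on any one assignment carries a conditioning tree. Averaging over assignments shows that one of these trees has small weight.

**Theorem 1** *For every DAG and almost every $\theta$, if $P_\theta$ has a selective SPN of size $s$, then $s\ge2^{w+1}$ and $P_\theta$ has a transparent SPN of size at most $6s$.*

### 4.2 Compiling with Latent Sum Nodes

By Theorem 1, any substantial saving must come from sums whose children have overlapping supports. We now construct BNs in which such sums help.

Arrange variables $A_i,B_i,C_i$, for $1\le i\le m$, in three rows and $m$ columns. For each row $R\in\{A,B,C\}$ and each $i<j$, add an *observer* $Y^R_{ij}$ with parents $R_i$ and $R_j$. Complete the columns in one of two ways:

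- In the *triangle network* $\mathcal T_m$, add the edges $A_i\to B_i$, $A_i\to C_i$ and $B_i\to C_i$.
- In the *diamond network* $\mathcal D_m$, add the edges $A_i\to B_i$ and $A_i\to C_i$, and a new variable $W_i$ with parents $B_i$ and $C_i$.

Both networks have in-degree two and $O(m^2)$ variables, all of them observed. Separating the three rows by conditioning requires fixing two variables in every column, which gives four cases per column. A latent variable can separate them with fewer cases.

**Definition 4.2** *The distribution $Q$ of column $i$ splits into $r$ terms if $Q=\sum_{h=1}^r\phi^A_h\phi^B_h\phi^C_h$, where $\phi^R_h$ is a non-negative function of $R_i$. In a diamond, exactly one factor of each term also takes $W_i$ as an argument.*

Algorithm 1 turns such splittings into an SPN. In it, $\phi^R_{i,h}$ is the factor $\phi^R_h$ of column $i$. The expression $\phi^R_{i,h}(x)$ is an edge weight, unless the factor takes $W_i$, in which case it is the node $\sum_z\phi^R_{i,h}(x,z)\mathbb 1_{W_i=z}$.

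**Algorithm 1** Compilation from column splittings

1. For each row $R$ and each $\mathbf x\in\{0,1\}^m$, create
$$L^R_0(\mathbf x)=\prod_i\mathbb 1_{R_i=x_i}\prod_{i<j}\Big(\sum_y\Pr(Y^R_{ij}=y\mid x_i,x_j)\,\mathbb 1_{Y^R_{ij}=y}\Big).$$
2. For each row $R$, for $i=1,\dots,m$, and for all values of the arguments, create
$$L^R_i(h_1,\dots,h_i,x_{i+1},\dots,x_m)=\sum_{x_i}\phi^R_{i,h_i}(x_i)\,L^R_{i-1}(h_1,\dots,h_{i-1},x_i,\dots,x_m).$$
3. Return $\sum_{\mathbf h}L^A_m(\mathbf h)L^B_m(\mathbf h)L^C_m(\mathbf h)$.

**Proposition 4.3** *If every column splits into $r$ terms, Algorithm 1 returns an SPN for $P_\theta$ of size $O\big(m^22^m+\sum_{i=1}^m r^i2^{m-i}\big)$. For $\mathcal T_m$ this SPN can be taken to be structured.*

It remains to find splittings with fewer than four terms.

**Proposition 4.4** *(a) Every diamond column splits into three terms. (b) A triangle column splits into two terms on a non-empty open set of its parameters.*

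Together with Theorem 1, this gives our main result.

**Theorem 2** *For almost every parameterization of $\mathcal D_m$ or $\mathcal T_m$, every selective SPN, and hence every transparent SPN, has size at least $4^m$. However:*

*(a) every parameterization of $\mathcal D_m$ has an SPN of size $O(3^m)$;*

*(b) a non-empty open set of parameterizations of $\mathcal T_m$ have structured SPNs of size $O(m^22^m)$.*

Thus transparency raises the size to a power of at least $\log4/\log3>1.26$ almost everywhere in the first family. In the second, it nearly squares the size on an open set.

**Example:** Suppose that in one diamond the table of $\Pr(A,B)$ is
$$\begin{pmatrix}0.4&0.1\\0.2&0.3\end{pmatrix}=\begin{pmatrix}0.4&0.1\\0.2&0.05\end{pmatrix}+\begin{pmatrix}0&0\\0&0.25\end{pmatrix}.$$
The first summand has rank one, so in that component $A$ and $B$ do not interact. Fixing $C$ then separates the rows, with $W$ joining row $B$. This gives two cases. In the second component $A=B=1$, so the rows are already separated, with $W$ joining row $C$. This gives one more case. The components overlap at $A=B=1$, so the SPN is not selective. The variable $W$ changes rows between them, so it is not structured either.

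### 4.3 Limits on the Gap

In a structured SPN, the number of nodes with scope $I$ is at least the rank of $P_\theta$, viewed as a matrix between $I$ and the other variables. For almost all parameters this rank is exponential in the size of a matching across the cut, which limits what latent sums can achieve.

**Theorem 3** *For every DAG and almost every $\theta$, if $P_\theta$ has a structured SPN of size $s$, then it has a transparent SPN of size $O(ns^{3.88})$. If the in-degree is at most two, it has one of size $O(ns^3)$.*

There is a concrete obstacle to removing the word "structured". Define a *signed circuit for $G$* to be a complete and decomposable circuit whose weights are continuous real functions of $\theta$, of either sign, and which computes $P_\theta$ for all $\theta$. Near the uniform distribution, latent sums can simulate its subtractions.

**Theorem 4** *If $G$ has a signed circuit of size $s$, then $P_\theta$ has an SPN of size $O(s)$ for all $\theta$ in a neighbourhood of $(\frac12,\dots,\frac12)$. The implied constant is absolute.*

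Now consider the polynomial $F_G=\sum_{\mathbf x}\prod_V z_{V,\mathbf x_{\mathrm{fam}(V)}}$, which has one group of indeterminates for each family. A real set-multilinear circuit for $F_G$ becomes a signed circuit for $G$ when each indeterminate is replaced by its table entry times the corresponding indicator of $V$. By Theorems 2 and 4, extending Theorem 3 to all SPNs, with any fixed exponent, would prove a $2^{\Omega(m)}$ lower bound on set-multilinear circuits for $F_{\mathcal T_m}$. This is an explicit polynomial in $O(m^2)$ indeterminates, and we know of no superpolynomial lower bound of that kind.

### 4.4 Discussion and Conclusions

For almost all parameters, Properties 1 and 2 cost only a constant factor once selectivity has been imposed. This supports the proposal of [9]. The transparent SPN of Theorem 1 need not follow a topological order of the original BN, so it may decompile to a different BN for the same distribution.

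Selectivity itself has a cost, even when the data-generating BN has no hidden variables and no special tables. For large $m$ and almost every parameterization of $\mathcal D_m$, every SPN within a constant factor of the smallest violates Property 1. Latent sum nodes in a compact SPN are therefore not, by themselves, evidence of hidden causes.

We have not determined the exact exponent of the gap. For structured SPNs and in-degree two, the worst exponent attained on an open set of parameters lies between $2$ and $3$, ignoring factors polynomial in $n$. For unrestricted SPNs we prove no upper bound. All of our results concern exact representation, and the approximate case remains open.

## Supplementary Material

We write $P$ for $P_\theta$, and $f_g$ for the function computed at a node $g$.

### Proof of Proposition 4.1

Fix a node $p$ of the conditioning tree. Each variable outside $K_p$ occurs in exactly one component of the tree with $p$ removed. Variables in different components are not morally adjacent. Since $P$ is a product of factors on cliques of the moral graph, these groups are mutually independent given $K_p$.

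Let $D_p$ be the set of variables that occur below $p$ but not in $K_p$. It is the disjoint union, over the children $c$ of $p$, of the sets $(K_c\setminus K_p)\cup D_c$. Applying the independence at $p$, and then at each $c$, gives
$$P(D_p\mid K_p)=\prod_c P(K_c\setminus K_p\mid K_p)\,P(D_c\mid K_c).\tag{1}$$

For each assignment $\mathbf k$ to $K_p$, we build a product node $N_p(\mathbf k)$ computing (1). Its factor for $c$ is a complete decision tree on the $j=|K_c\setminus K_p|$ new variables, taken in a fixed order. Each decision is a sum node, weighted by the conditional probabilities given $\mathbf k$ and the earlier decisions. Each of its two children is the product of an indicator and the continuation. After the last decision, or immediately if $j=0$, the continuation is the appropriate node $N_c(\cdot)$. Nodes with empty scope are omitted.

This factor uses at most $1+6(2^j-1)$ edges. Summing over $\mathbf k$ and over tree edges gives size at most $6t$. The root computes $P$, and Property 1 holds by construction.

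Each variable $V$ is new on exactly one tree edge $(p,c)$. Every path to a sum node representing $V$ meets exactly the variables that are new on the way to $p$, followed by those preceding $V$ in $K_c\setminus K_p$. This is Property 2.

Subdividing each tree edge with the bag $K_p\cup K_c$ gives a tree decomposition of the moral graph. Some such bag has at least $w+1$ variables, so the weight is at least $2^{w+1}$.

Conversely, an elimination order of width $w$ gives the usual forest of $n$ bags, each consisting of a variable and its neighbours at the time of elimination. Each bag has at most $w+1$ variables, and only one of them is missing from its parent bag. Attaching the forest to an empty root gives weight at most $n2^{w+2}$. ∎

### Proof of Proposition 4.2

There are finitely many inequalities, and each asserts that a polynomial in $\theta$ is non-zero. It therefore suffices to satisfy each one separately. We set all tables but one to $1/2$.

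If $U\to V$, let $V$ equal $U$ with probability $2/3$. Up to a common factor, the two sides are then $4/9$ and $1/9$, in some order. The case $V\to U$ is symmetric.

Otherwise, $U$ and $V$ have a common child. Let it equal $1$ with probability $2/3$ when $U=V=1$, and with probability $1/2$ otherwise. Exactly one of the four assignments has $U=V=1$, so exactly one of the four probabilities differs from $2^{-n}$. ∎

### Proof of Theorem 1

Let $\theta$ satisfy Proposition 4.2, and take a selective SPN of size $s$ for $P$. By Proposition 4.1, it suffices to find a conditioning tree of weight at most $s$.

For a complete assignment $\mathbf x$, form $T_{\mathbf x}$ by starting at the root, and following all children of each product and the unique non-zero child of each sum. This is well defined because $P(\mathbf x)>0$. By completeness and decomposability, $T_{\mathbf x}$ is a tree with one leaf per variable.

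For a node $g$ that occurs in some such tree, let $\Omega_g=\{\mathbf x:g\in T_{\mathbf x}\}$. Let $K_g$ be the set of variables that are constant on $\Omega_g$. At the root this set is empty. We show that every $T_{\mathbf x}$, with these sets, is a conditioning tree.

*Step 1: substitution.* Suppose that $g\in T_{\mathbf x}$ has scope $I$, and that $f_g(\mathbf a)>0$. Let $\mathbf z$ be obtained from $\mathbf x$ by replacing $\mathbf x_I$ with $\mathbf a$. We claim that $T_{\mathbf z}$ contains the path of $T_{\mathbf x}$ from the root to $g$, and that
$$P(\mathbf z)=P(\mathbf x)\,f_g(\mathbf a)/f_g(\mathbf x_I).\tag{2}$$
Walk up this path. At a product, the other children have scopes disjoint from $I$, so they keep their values. At a sum, the child on the path is still non-zero, so by selectivity it is the only non-zero child. Every value on the path is thus multiplied by the same positive ratio, which proves the claim.

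*Step 2: if $UV$ is a moral edge, with $U$ inside the scope $I$ of $g$ and $V$ outside it, then $K_g$ contains $U$ or $V$.* Suppose not. Then some members of $\Omega_g$ have restrictions $\mathbf a,\mathbf a'$ to $I$ that differ at $U$, and some have restrictions $\mathbf b,\mathbf b'$ to the complement that differ at $V$. By (2),
$$\frac{P(\mathbf a,\mathbf b)}{P(\mathbf a',\mathbf b)}=\frac{f_g(\mathbf a)}{f_g(\mathbf a')}=\frac{P(\mathbf a,\mathbf b')}{P(\mathbf a',\mathbf b')},$$
contradicting Proposition 4.2.

*Step 3: connectedness.* Let $(p,c)$ be an edge of $T_{\mathbf x}$, with $p$ the parent.

First suppose that $V$ is in the scope of $c$ and that $V\in K_p$. Given $\mathbf y\in\Omega_c$, substitute its restriction to the scope of $c$ into $\mathbf x$. By Step 1 the result lies in $\Omega_p$, so $y_V=x_V$. Hence $V\in K_c$.

Next suppose that $V$ is outside the scope of $c$ and that $V\in K_c$. Take $\mathbf y\in\Omega_p$. If $p$ is a product, then $\mathbf y\in\Omega_c$. If $p$ is a sum, substitute the restriction of $\mathbf x$ to the scope of $p$ into $\mathbf y$. The result lies in $\Omega_p$ and makes $c$ non-zero, so it lies in $\Omega_c$, and it agrees with $\mathbf y$ at $V$. In both cases $y_V=x_V$. Hence $V\in K_p$.

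Thus membership of $V$ is preserved by every step towards the leaf of $V$. The set at that leaf contains $V$, so the nodes containing $V$ form a non-empty connected subtree.

*Step 4: moral edges are covered.* For a moral edge $UV$, consider the path in $T_{\mathbf x}$ between the leaves of $U$ and $V$. By Step 2, every set on this path contains $U$ or $V$, except possibly the set at its highest node $p$. That node is a product, so $\Omega_p\subseteq\Omega_c$ and hence $K_c\subseteq K_p$ for each child $c$. It is therefore no exception. The path begins with a set containing $U$ and ends with one containing $V$, so two consecutive sets together contain both.

*Step 5: averaging.* Choose $\mathbf x$ uniformly at random. If an edge $(p,c)$ of the SPN lies in $T_{\mathbf x}$, then $\mathbf x\in\Omega_p\cap\Omega_c$, which fixes all variables of $K_p\cup K_c$. This has probability at most $2^{-|K_p\cup K_c|}$. Each edge therefore contributes at most $1$ to the expected weight of $T_{\mathbf x}$, and some $T_{\mathbf x}$ has weight at most $s$. ∎

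### Proof of Proposition 4.3

The scope of $L^R_i(h_1,\dots,h_i,x_{i+1},\dots,x_m)$ consists of row $R$, its observers, and those $W_j$ with $j\le i$ that term $h_j$ assigns to row $R$. It does not depend on the arguments $x_j$. Hence the sums in step 2 are complete, and their products are decomposable. For each $\mathbf h$, the three scopes in step 3 partition the variables, so the output is an SPN.

On a complete assignment, the indicators select a single $\mathbf x$ in each row. So $L^R_m(\mathbf h)$ evaluates to $\prod_i\phi^R_{i,h_i}$ times the table entries of the observers of row $R$. Multiplying the rows and summing over $\mathbf h$ gives the product of the column distributions and all the observer entries, which is $P$.

Step 1 uses $O(m^22^m)$ edges, round $i$ of step 2 uses $O(r^i2^{m-i})$, and step 3 uses $O(r^m)$. In $\mathcal T_m$, products occur only in steps 1 and 3. Bracketing their factors in a fixed order makes the SPN structured, and at most doubles its size. ∎

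### Proof of Proposition 4.4

(a) Write $M(a,b)=\Pr(A=a,B=b)$, $\kappa(c\mid a)=\Pr(C=c\mid A=a)$, and $\rho(z\mid b,c)=\Pr(W=z\mid B=b,C=c)$. Name the two states of $B$ as $b_0,b_1$, in such a way that
$$\Delta=M(0,b_0)M(1,b_1)-M(0,b_1)M(1,b_0)\ge0.$$
Put $u(a)=M(a,b_0)/M(0,b_0)$, $v(b)=M(0,b)$ and $t=\Delta/M(0,b_0)$. Checking the four entries gives
$$M(a,b)=u(a)v(b)+t\,\mathbb 1_{a=1}\mathbb 1_{b=b_1}.$$
Multiplying by $\kappa(c\mid a)\rho(z\mid b,c)$, we obtain
$$Q(a,b,c,z)=\sum_{h\in\{0,1\}}\big(u(a)\kappa(h\mid a)\big)\big(v(b)\rho(z\mid b,h)\big)\big(\mathbb 1_{c=h}\big)+\big(t\mathbb 1_{a=1}\big)\big(\mathbb 1_{b=b_1}\big)\big(\kappa(c\mid1)\rho(z\mid b_1,c)\big).$$
This is a splitting into three terms.

(b) The parameters of a triangle column correspond homeomorphically to the positive distributions $Q$ on three bits. Let $M_c$ be the matrix $Q(\cdot,\cdot,c)$.

Consider first three independent noisy copies of a fair coin, each wrong with probability $1/4$. With $E=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$, we have
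$$M_0=E\,\mathrm{diag}(\tfrac38,\tfrac18)\,E^\top,\qquad M_1=E\,\mathrm{diag}(\tfrac18,\tfrac38)\,E^\top.$$
So $M_1M_0^{-1}$ has the distinct eigenvalues $1/3$ and $3$, with the columns of $E$ as eigenvectors. Both $E$ and $E^{-1}M_0$ have positive entries.

Simple real eigenvalues and their eigenvectors vary continuously. Hence every nearby $Q$ satisfies $M_1M_0^{-1}=E'\mathrm{diag}(\lambda_1,\lambda_2)E'^{-1}$, where $\lambda_1,\lambda_2>0$, and where $E'$ and $F=E'^{-1}M_0$ have positive entries. Then
$$Q(a,b,c)=\sum_{h=1}^2E'(a,h)\,F(h,b)\,\lambda_h^{\,c},$$
which is a splitting into two terms. ∎

### Proof of Theorem 2

In both moral graphs, each row is a clique, and so is each set $\{A_i,B_i,C_i\}$. Consider the $3m$ pairs contained in the latter sets. Any two of these pairs meet a common row, so they share a vertex or are joined by an edge.

In a tree decomposition, the bags that meet a given pair form a subtree, because the pair is an edge. By the previous paragraph, any two of these subtrees intersect. Pairwise intersecting subtrees of a tree have a common node, so some bag meets all $3m$ pairs. This bag contains at least two variables from each column. Hence $w+1\ge2m$, and Theorem 1 gives the lower bound.

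Parts (a) and (b) follow from Propositions 4.3 and 4.4, with $r=3$ and $r=2$ respectively. ∎

### Proof of Theorem 3

If the moral graph has no edges, Proposition 4.1 gives size $O(n)$. Assume that it has an edge. For a set $I$ of variables, let $P_I$ be the matrix of $P$ whose rows are indexed by assignments to $I$, and whose columns are indexed by assignments to the other variables.

*Claim.* If $\nu$ disjoint moral edges join $I$ to its complement, then $\operatorname{rank}P_I\ge5^{\nu/3}$ for almost every $\theta$. For in-degree at most two, $\operatorname{rank}P_I\ge2^\nu$.

The minors of $P_I$ are polynomials in $\theta$. It therefore suffices to attain this rank at one real $\theta$, whose entries need not lie in $(0,1)$.

Assign each of the $\nu$ edges to a family that contains it. Suppose the family of $V$ receives $k$ edges, and let $Z_V$ be their set of endpoints. The sets $Z_V$ are disjoint. Choose the table of $V$ as follows.

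- If $k=0$, set it to $1/2$.
- If $V\in Z_V$, let $\mathbf u$ be the states of the other $k-1$ members of $Z_V$ on the same side of the cut as $V$, and let $\mathbf z$ be the states of the $k$ members on the opposite side. Set $\Pr(V=1\mid\mathbf{pa})=\mathbb 1_{\mathbf z=(\mathbf u,0)}$. View this factor as a matrix with rows $(v,\mathbf u)$ and columns $\mathbf z$. Its row space is spanned by $2^{k-1}$ unit vectors and the all-ones vector, so its rank is $2^{k-1}+1$.
- If $k\ge1$ and $V\notin Z_V$, let $\mathbf u$ and $\mathbf z$ be the states of $Z_V$ on the two sides. Set $\Pr(V=1\mid\mathbf{pa})=t\,\mathbb 1_{\mathbf u=\mathbf z}$. Divided by $t$, this factor tends to $(2v-1)\mathbb 1_{\mathbf u=\mathbf z}$ as $t\to\infty$. The sign only rescales rows or columns of $P_I$, and $\mathbb 1_{\mathbf u=\mathbf z}$ has rank $2^k$.

Up to non-zero scalings and repetitions of rows and columns, the rescaled $P_I$ tends to the Kronecker product of these matrices. A minor that is non-zero in the limit is non-zero for large $t$. So for large $t$, the rank of $P_I$ is at least the product of their ranks.

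For $k\ge1$ we have $2^k\ge2^{k-1}+1\ge5^{k/3}$. The last inequality is checked directly for $k\le4$, and follows from $2^{4/5}>5^{1/3}$ for $k\ge5$. If the in-degree is at most two, then $k\le1$ for every family, and each edge contributes a factor of $2$. This proves the claim.

Now take $\theta$ satisfying the claim for all $I$, and a structured SPN of size $s$. By the result of [19] stated in Section 2.2, its binary tree has a non-root node whose leaf set $I$ admits $\nu\ge(w+1)/3$.

By induction from the bottom, every SPN node whose scope contains $I$ computes a function of the form $\sum_g f_g\,q_g$. Here $g$ ranges over the nodes with scope exactly $I$, and $q_g$ does not depend on the variables in $I$. Each such $g$ has an incoming edge, so $s\ge\operatorname{rank}P_I$.

Hence $s\ge5^{(w+1)/9}$, which gives $2^{w+1}\le s^{9/\log_25}\le s^{3.88}$. For in-degree at most two, we get $2^{w+1}\le s^3$ in the same way. Proposition 4.1 completes the proof. ∎

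### Proof of Theorem 4

We may assume that all products are binary. In any complete and decomposable circuit with real weights, let $M_g$ be the value of $g$ when every leaf is replaced by $1$ and every weight by its absolute value.

*Step 1: removing signs.* Both functions $M_g\pm f_g$ can be computed with non-negative weights, by nodes with the same scope as $g$, at a constant-factor increase in size. For a leaf, use
$$1+\mathbb 1_{X=x}=2\,\mathbb 1_{X=x}+\mathbb 1_{X=1-x},\qquad 1-\mathbb 1_{X=x}=\mathbb 1_{X=1-x}.$$
For a sum $f_g=\sum_i\alpha_if_i$, use
$$M_g\pm f_g=\sum_i|\alpha_i|\,\big(M_i\pm\operatorname{sgn}(\alpha_i)f_i\big).$$
For a product $f_g=f_1f_2$, use
$$M_g\pm f_g=\tfrac12(M_1+f_1)(M_2\pm f_2)+\tfrac12(M_1-f_1)(M_2\mp f_2).$$

*Step 2: the difference from uniform.* Let $\theta_0=(\frac12,\dots,\frac12)$. Take copies of the signed circuit at $\theta$ and at $\theta_0$, and add nodes computing $d_g=f_g^\theta-f_g^{\theta_0}$. At a leaf, $d_g$ is the leaf with weight zero. At sums and products, respectively,
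$$d_g=\sum_i\alpha_i(\theta)\,d_i+\sum_i\big(\alpha_i(\theta)-\alpha_i(\theta_0)\big)f_i^{\theta_0},\qquad d_g=d_1f_2^\theta+f_1^{\theta_0}d_2.$$
This circuit is complete and decomposable, and has size $O(s)$. As $\theta\to\theta_0$, the values $M$ in the two copies stay bounded, because the weights are continuous. By induction, the value $M$ at each node $d_g$ tends to zero.

At the root we have $d=P_\theta-2^{-n}$. For $\theta$ close enough to $\theta_0$, its value $M$ is below $2^{-n}$, and
$$P_\theta=(M+d)+(2^{-n}-M)\prod_X(\mathbb 1_{X=0}+\mathbb 1_{X=1}).$$
By Step 1, this is an SPN of size $O(s+n)=O(s)$. ∎

*Remark.* Theorem 4 gives one more separation. Take $3k$ roots, with an observer for every pair. By Theorem 1, selective SPNs almost always need size $8^k$. Following [20], divide the roots into three groups of size $k$, and write $P=\operatorname{tr}(H_1H_2H_3)$. Here $H_i$ is indexed by assignments to groups $i$ and $i+1$, taken cyclically. Each entry is the product of the weighted indicators of group $i$, and of the observer sums within group $i$ and between the two groups. All entries of $H_i$ have the same scope, and the three scopes are disjoint. Strassen's algorithm [18] therefore gives a signed circuit of size $O(7^k)$, and hence SPNs of size $O(7^k)$ on an open set of parameters.
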